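# Interior-point algorithms can need exponentially many iterations on randomly generated $P_*(\kappa)$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exponential average-case lower bounds for feasible interior-point algorithms (IPAs) for $P_*(\kappa)$-linear complementarity problems (LCPs). The matrix is lower triangular, with ones on the diagonal and a constant $m$ below it. The right-hand side is generated from a point with independent uniform coordinates. For $m=-1$ this is Csizmadia's test problem, on which IPAs are observed to be fast despite the exponential handicap.

For every $m>2$ we consider algorithms whose steps stay in a neighbourhood where the complementarity products differ by a factor of at most $R$. Whatever their search directions, they need $\exp(\Omega(n))$ iterations to get from a duality gap of at least $\sqrt n$ to within $1/(nR)$ of the solution. This holds with probability tending to one if $R=o(n)$, and in expectation if $R$ is polynomial in $n$. It survives lower triangular perturbations of the matrix of sufficiently small inverse polynomial size. For sampling intervals bounded away from zero, the thresholds $m=2$ and $R\approx n$ are sharp for the least number of such steps, and for a related family this number is $\kappa^{1/2+o(1)}$. For $m=3$ and one published choice of the intervals we also give an explicit bound without neighbourhoods. It applies to all feasible methods that start at the generating point and never increase the largest complementarity product along their steps.

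**JEL code:** C61

**Keywords.** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problems; average-case complexity; lower bounds; algebraic equivalent transformation technique

## 1. Introduction

Linear complementarity problems provide a common framework for linear programming (LP), convex quadratic programming, bimatrix games and many equilibrium models, see [6]. Kojima et al. [16] showed that IPAs solve LCPs with $P_*(\kappa)$-matrices in a number of iterations which is polynomial in the input size and linear in $\kappa$. The least admissible $\kappa$ is called the handicap. De Klerk and E.-Nagy [15] proved that it can be exponential in the dimension $n$. Their example, due to Csizmadia, is the lower triangular matrix with $1$ on the diagonal and $-1$ below it.

Recently, Ma, Végh and Vladu [19] obtained a square-root dependence on the handicap: they reduce the duality gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations. They also mention the hope of a logarithmic dependence. E.-Nagy and Végh [13] replaced the handicap by its best value under row scalings.

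Computations suggest that the handicap is a very pessimistic measure. Illés, Rigó and Török [14] introduced a class of functions for Darvay's algebraic equivalent transformation (AET) technique [9]. They tested the resulting IPAs on Csizmadia's matrix, drawing $(\bar x,\bar s)$ at random from a box and setting $q=\bar s-M\bar x$. The iteration numbers grew roughly linearly in $n$, although the local values of $\kappa$ reached $10^{137}$. Referring to such experience, see also [10], they proposed to look for better complexity results for these problems.

A natural explanation would be that IPAs are polynomial on average, whatever the handicap. In LP, randomness has this kind of effect on pivot methods [1], on the curvature of the central path [11] and on IPAs [5, 12]. Lower bounds, in contrast, typically rest on carefully chosen data. Examples are Murty's bound for pivot methods [20], whose matrix has $2$ in place of Csizmadia's $-1$, and the bounds for IPAs of Todd and Ye [22] and Allamigeon et al. [3].

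The aim of this paper is to show that this explanation fails, already for the generator of [14] and the simplest relatives of Csizmadia's matrix. If $-1$ is replaced by any $m>2$, then path-following in a neighbourhood of polynomial width needs exponentially many steps in expectation to come close to the solution (Theorem 3.1). For $m\le 2$ and intervals bounded away from zero, $O(n)$ suitably chosen steps suffice (Theorem 3.2). For a related family, the exponent $1/2$ of [19] is optimal for path-following even on random problems (Corollary 3.2). To our knowledge, no superpolynomial average-case lower bound for IPAs was known before.

Triangular LCPs are easily solved by substitution, and also by the method of [13]. Our bounds concern IPAs applied to the problem as it is given.

As in [3, 4], we count the segments of a polygonal path, so the bounds do not depend on the search direction. The other ideas come from one-dimensional dynamics. We use the principle that expansion dominates cutting (Lasota and Yorke [17]), interval coverings (Li and Yorke [18]), and the fact that shadowing can fail near a turning point (Coven, Kan and Yorke [8]). Telgarsky [21] counts the oscillations of composed tent maps to obtain lower bounds in another context. The main new step is to show that a random problem has an almost degenerate coordinate, and that this coordinate separates all well-centered points of a certain level from the solution.

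Section 2 describes the test problems and the algorithms. Section 3 contains the lower bound and the corresponding upper bounds. In Section 4 we give an explicit bound in the setting of one experiment of [14]. Section 5 concludes the paper.

## 2. New class of test problems for interior-point algorithms

First we recall the notions used later. Products and quotients of vectors are componentwise, $e$ is the all-one vector, and $t_+=\max\{t,0\}$.

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we look for $x,s\in\mathbb R^n$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{LCP}$$
A pair $(x,s)\ge 0$ with $s=Mx+q$ is *feasible*, and its *duality gap* is $x^Ts$. The set of positive feasible pairs is denoted by $\mathcal F^+$.

**Definition 2.1.** (Kojima et al. [16]) Let $\kappa\ge0$. We call $M$ a *$P_*(\kappa)$-matrix* if, for every $x\in\mathbb R^n$,
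$$x^TMx\ge-4\kappa\sum_{i=1}^n\big(x_i(Mx)_i\big)_+ .$$
The least such $\kappa$ is the *handicap* $\hat\kappa(M)$.

### 2.2. Algebraic equivalent transformation technique

Let $\varphi$ be continuously differentiable with $\varphi'>0$. For $(x,s)\in\mathcal F^+$ and a target $\mu>0$ put $v=\sqrt{xs/\mu}$. The AET direction [9] solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu v f(v),\qquad\text{where } f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}. \tag{2.1}$$
On its domain, each function of the class introduced in [14] satisfies
$$|f(t)|\le 2c_1|1-t^2| \tag{2.2}$$
with a constant $c_1$. For $\varphi(t)=\sqrt t$ and $\varphi(t)=t^2-t+\sqrt t$ this holds for all $t>0$ with $c_1=2$, see [14, Table 2].

The following lemma controls the complementarity products along a step.

**Lemma 2.1.** *Suppose that (2.2) holds at the components of $v$, and that $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)\in\mathcal F^+$ with $0<\alpha\le1$. Then each point $(\tilde x,\tilde s)$ of the segment between $(x,s)$ and $(x^+,s^+)$ satisfies*
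$$\min\{x_is_i,\,x_i^+s_i^+\}\le\tilde x_i\tilde s_i\le\max\{x_is_i,\,(1+c_1)^2\mu\}.$$

*Proof.* The first inequality follows from the concavity of the geometric mean. At step length $t\in[0,\alpha]$, the positive numbers $v_i\tilde x_i/x_i$ and $v_i\tilde s_i/s_i$ have product $\tilde x_i\tilde s_i/\mu$ and sum $2v_i+tf(v_i)$. Hence $\sqrt{\tilde x_i\tilde s_i/\mu}\le v_i+tf(v_i)/2$. If $v_i\ge1$, then $f(v_i)\le0$. If $v_i<1$, then the right-hand side is at most $1+c_1$. □

### 2.3. New class of test problems

**Definition 2.2.** For $m\in\mathbb R$ and $\lambda\ge1$, let $M(m,\lambda)$ be the $n\times n$ lower triangular matrix with unit diagonal and with entry $m\lambda^{i-j}$ in position $(i,j)$ for $j<i$. Fix $0\le a<b$ and $0\le a'<b'$. The *random LCP* has
$$M=M(m,\lambda)+E,\qquad q=\bar s-M\bar x .$$
Here $\bar x_i$ is uniform on $[a,b]$, $\bar s_i$ is uniform on $[a',b']$, and these $2n$ variables are independent. The perturbation $E$ is a fixed lower triangular matrix whose maximal absolute row sum satisfies $\|E\|_\infty<1$.

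The main case is $E=0$. Csizmadia's matrix is $M(-1,1)$ and Murty's is $M(2,1)$. Since $M$ is triangular with positive diagonal, the problem has a unique solution $(x^*,s^*)$. Its first $i$ coordinates depend only on the first $i$ pairs $(\bar x_j,\bar s_j)$.

Our lower bound holds under either of the following assumptions.

- **(A)** $\lambda=1$ and $m>2$. In this case let $h_i=\dfrac{\bar x_i\log(m-1)}{mb+b'+1}$.
- **(B)** $m=2$, $\lambda>1$ and $(\lambda-1)\big(\lambda(b+b')+1\big)\le2a$. In this case let $h_i=\log\lambda$.

In both cases $h:=\mathbb E h_i>0$. Assumption (A) does not restrict the intervals. If $a>0$, then (B) holds for all $\lambda>1$ close enough to $1$.

**Proposition 2.1.** *The matrix $M(m,1)$ is positive semidefinite for $0\le m\le2$. Moreover,*
$$1+4\hat\kappa(M(2,\lambda))\le\lambda^{2n-2},\qquad 1+4\hat\kappa(M(3,1))\le4^{n-1}.$$

*Proof.* The first claim follows from $M(m,1)+M(m,1)^T=(2-m)I+mee^T$.

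If $D_i>0$ and $\sum_iD_ix_i(Mx)_i\ge0$ for all $x$, then $1+4\hat\kappa(M)\le\max_i D_i/\min_i D_i$. For $M(2,\lambda)$ and $D_i=\lambda^{-2i}$ this sum equals $(\sum_i\lambda^{-i}x_i)^2$. For $M(3,1)$ put $S_i=\sum_{j<i}x_j$. Then
$$x_i(Mx)_i=S_{i+1}^2+S_iS_{i+1}-2S_i^2\ge\tfrac34S_{i+1}^2-3S_i^2 .$$
With $D_i=4^{-i}$ the right-hand sides telescope to a nonnegative number. □

**Remark 2.1.** By [15], $1+4\hat\kappa(M(-1,1))\ge4^{n-3}$. Hence the handicap of $M(3,1)$ in dimension $n$ is at most that of Csizmadia's matrix in dimension $n+2$.

### 2.4. Path-following interior-point algorithms

For $R\ge1$ consider the neighbourhood
$$\mathcal N(R)=\Big\{(x,s)\in\mathcal F^+:\ \max_ix_is_i\le R\min_ix_is_i\Big\}.$$
With a constant $R$ it contains the usual narrow neighbourhoods and the symmetric neighbourhood of [7]. With $R=n/\gamma$ it contains the wide neighbourhood given by $x_is_i\ge\gamma x^Ts/n$, and hence, for a suitable $\gamma$, that of Ai and Zhang [2].

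**Definition 2.3.** Let $N(R)$ be the least number of segments of a polygonal path which lies in $\mathcal N(R)$, starts at a point with $x^Ts\ge\sqrt n$, and ends at a point with $\|(x,s)-(x^*,s^*)\|_\infty\le1/(nR)$. If there is no such path, let $N(R)=\infty$.

The path, including its starting point, may be chosen with full knowledge of the data and of the solution. Thus $N(R)$ bounds from below the iteration number of every IPA that achieves this progress with steps lying in $\mathcal N(R)$.

**Remark 2.2.** Some condition on whole steps is necessary, since otherwise one could jump between any two central points. For the AET steps of Lemma 2.1 it is enough to check the iterates. If all products at both ends of a step are within a factor $\Gamma\ge(1+c_1)^2$ of the target, then the step lies in $\mathcal N(\Gamma^2)$.

## 3. Complexity analysis

We associate a one-dimensional dynamical system with the problem. Put $k_i=\bar x_i-\bar s_i$ and
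$$T_i(y)=\lambda\big(y+m(k_i-y)_+-m\bar x_i\big).$$
This map has slope $\lambda$ to the right of its *kink* $k_i$, and slope $\lambda(1-m)$ to the left of it. For a feasible pair $(x,s)$ let
$$y_i=\sum_{j<i}m\lambda^{i-j}(x_j-\bar x_j),\qquad r_i=\min\{x_i,s_i\},\qquad \pi=E(x-\bar x).$$
The numbers $y_1=0,y_2,\dots,y_{n+1}$ are affine functions of $x$. A star marks quantities that belong to the solution. The first lemma shows that nearly complementary points are approximate orbits of the maps $T_i$.

**Lemma 3.1.** *For every feasible pair and every $i\le n$,*
$$s_i-x_i=y_i-k_i+\pi_i, \tag{3.1}$$
$$y_{i+1}=T_i(y_i)+\lambda m r_i+\xi_i,\qquad\text{where } |\xi_i|\le\lambda|m||\pi_i|, \tag{3.2}$$
$$y_{i+1}=T_i(k_i)+\lambda\big(s_i+(m-1)x_i-\pi_i\big). \tag{3.3}$$
*Let $\Lambda=\lambda\max\{1,|m-1|\}$. If $E=0$, then*
$$\|(x,s)-(x^*,s^*)\|_\infty\le\big(1+\lambda|m|n\Lambda^n\big)\|r\|_\infty . \tag{3.4}$$

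*Proof.* Equation (3.1) is row $i$ of $s-\bar s=M(x-\bar x)$. It gives
$$x_i=(k_i-y_i-\pi_i)_++r_i,\qquad s_i=(y_i-k_i+\pi_i)_++r_i .$$
By definition, $y_{i+1}=\lambda(y_i+m(x_i-\bar x_i))$. Substituting the formula for $x_i$ yields (3.2). Substituting $y_i$ from (3.1) yields (3.3).

Each $T_i$ is $\Lambda$-Lipschitz. So for $E=0$, (3.2) gives $|y_i-y_i^*|\le\lambda|m|n\Lambda^n\|r\|_\infty$, and (3.4) follows. □

Since $r_i\le\sqrt{x_is_i}$, for $E=0$ and polynomial $R$ a duality gap of $\exp(-Cn)$, with a suitable constant $C$, guarantees the final condition of Definition 2.3.

From now until Subsection 3.1 we assume (A) or (B), so that $\Lambda=\lambda(m-1)>1$. We fix $p\ge1$ and $\eta\in(0,1)$, and we suppose that $\|E\|_\infty\le n^{-p-2}$ and that $n$ is large. The letters $c$ and $C$ denote positive constants depending only on $m,\lambda,p,\eta$ and the two intervals. Put
$$B=\lambda\big((m-1)b+b'\big),\qquad \mathcal Y=[-B-1,\ \Lambda(B+1)],\qquad \varepsilon=n^{-p-3/2},\qquad \rho=n^{-1/8}.$$
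The length of an interval $I$ is denoted by $|I|$. Next we show that the orbits are bounded.

**Lemma 3.2.**

1. *Each $T_i$ maps $\mathcal Y$ into itself.*
2. *Every feasible pair with $\|r\|_\infty\le1$ has $|\pi_i|\le\varepsilon$ and $|\xi_i|\le\varepsilon$.*
3. *We have $[y_i^*-\frac12,\,y_i^*+\frac12]\subset\mathcal Y$ for all $i$, and $\|(x^*,s^*)\|_\infty\le C$.*

*Proof.* We can write $T_i(y)=\max\{\lambda(y-m\bar x_i),\,-\Lambda y-\lambda m\bar s_i\}$. The minimum of $T_i$ is $T_i(k_i)\ge-B$. Either assumption gives $\lambda(y-ma)\le y$ for $y\le\Lambda(B+1)$. Hence
$$-B\le T_i(y)\le\max\{y,-\Lambda y\}\qquad\text{for } y\in\mathcal Y, \tag{3.5}$$
which proves the first claim.

By (3.2), $y_i\ge-B-\lambda m\|\pi\|_\infty$. If $\|r\|_\infty\le1$, the formula for $x_i$ therefore gives
$$\|x-\bar x\|_\infty\le C+C\|\pi\|_\infty\le C+C\|E\|_\infty\|x-\bar x\|_\infty .$$
Thus $\|x-\bar x\|_\infty$ is bounded by a constant, and the second claim follows.

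Finally, (3.2), (3.5) and induction give $-B-\varepsilon\le y_i^*\le\Lambda(B+\varepsilon)+i\varepsilon$. Together with $x_i^*+s_i^*=|y_i^*-k_i+\pi_i^*|$ this proves the third claim. □

Let $\sigma_l(y)=\lambda$ for $y\ge k_l$ and $\sigma_l(y)=-\Lambda$ for $y<k_l$. The next lemma shows that the maps expand along every bounded orbit.

**Lemma 3.3.** *There is a constant $C_0$ with the following property. If $u_i,\dots,u_{j+1}\in\mathcal Y$ and $\sum_{l=i}^j|u_{l+1}-T_l(u_l)|\le1$, then*
$$\prod_{l=i}^j|\sigma_l(u_l)|\ge C_0^{-1}\exp\Big(\sum_{l=i}^jh_l\Big).$$

*Proof.* Under (B) every factor equals $\lambda$. Under (A), summing the increments $u_{l+1}-u_l$ gives
$$\sum_{l=i}^j(k_l-u_l)_+\ge\sum_{l=i}^j\bar x_l-\frac{|\mathcal Y|+1}{m}.$$
Each term on the left is at most $b+B+1=mb+b'+1$. So at least $\sum_l\bar x_l/(mb+b'+1)-C$ indices satisfy $u_l<k_l$. Each of them contributes the factor $m-1$, and the other factors equal $1$. □

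The following lemma is the source of the exponential bound. Among nearly complementary points, a small movement of an early $y_i$ forces exponentially many oscillations of a late one.

**Lemma 3.4.** *With probability at least $1-n^{-p}$ the following holds for every polygonal path of feasible pairs with $\|r\|_\infty\le n^{-1/4}$. If, for some $i\le\eta n/4$, the values of $y_i$ along the path cover a subinterval of $\mathcal Y$ of length $\rho$, then the path has at least $\exp((1-\eta)hn)$ segments.*

*Proof.* Let $\ell=\lfloor\log n/(32\log\Lambda)\rfloor$, so that $\rho\Lambda^\ell\le n^{-3/32}$. A *block* is a set of $\ell$ consecutive indices in $\{1,\dots,n\}$. We claim that, for a suitable constant $K$, the following events hold together with probability at least $1-n^{-p}$.

- (a) On every block, every exact orbit $u_{l+1}=T_l(u_l)$ starting in $\mathcal Y$ has fewer than $K$ indices with $|u_l-k_l|\le n^{-3/32}$.
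- (b) On every block, $2^{-K}C_0^{-1}\exp(\sum_lh_l)\ge6$.
- (c) $\sum_{\eta n/4\le l\le n}h_l\ge(1-\eta/2)hn$.

For (a), move the starting point to the nearest point of a fixed $\rho$-net of $\mathcal Y$. This changes the orbit by at most $n^{-3/32}$. For a fixed starting point, $u_l$ is determined by the data with indices below $l$. The kink $k_l$ is independent of these data and has density at most $1/(b-a)$. A union bound over blocks, net points and sets of $K$ indices shows that (a) fails with probability at most $Cn^{9/8}(C\ell n^{-3/32})^K$. This is $o(n^{-p})$ if $K$ is large.

Under (B), the events (b) and (c) are certain for large $n$. Under (A), the sum of the $\bar x_l$ over a block is at most $C$ with probability at most $(C/(b-a))^\ell/\ell!$. This decreases faster than any power of $n$, which gives (b). Hoeffding's inequality gives (c).

Assume (a)–(c), and parametrize the path by time. Call a time interval an *$i$-crossing* if the values of $y_i$ on it cover a subinterval of $\mathcal Y$ of length $\rho$. Consider an $i$-crossing, with subinterval $I_0$, where $i+\ell\le n+1$.

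For $j=0,\dots,\ell-1$ define $I_{j+1}=T_{i+j}(I_j')$. Here $I_j'=I_j$ if $k_{i+j}\notin I_j$. Otherwise we cut $I_j$ at $k_{i+j}$ and let $I_j'$ be the longer part. All these intervals lie in $\mathcal Y$ and have length at most $n^{-3/32}$.

Pulling back the midpoint of $I_\ell$ gives an exact orbit through the interiors of all the $I_j'$. By (a), applied to this orbit, there are fewer than $K$ cuts. Lemma 3.3 and (b) now give
$$\frac{|I_\ell|}{\rho}\ge2^{-K}C_0^{-1}\exp\Big(\sum_{l=i}^{i+\ell-1}h_l\Big)\ge6 . \tag{3.6}$$
By (3.2), at every point of the path,
$$\big|y_{i+\ell}-T_{i+\ell-1}\circ\dots\circ T_i(y_i)\big|\le\ell\Lambda^\ell\big(\lambda mn^{-1/4}+\varepsilon\big)\le\rho .$$
So, during our crossing, $y_{i+\ell}$ comes within $\rho$ of both ends of $I_\ell$. By continuity it passes successively through at least $\lfloor|I_\ell|/\rho\rfloor-2\ge|I_\ell|/(2\rho)$ adjacent subintervals of $I_\ell$ of length $\rho$. Thus the $i$-crossing contains that many $(i+\ell)$-crossings with disjoint interiors.

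We repeat this block by block, until we reach an index $i'>n+1-\ell$. There are $O(n/\log n)$ blocks. By (3.6) and (c), we obtain at least
$$\exp\big((1-\eta/2)hn-O(n/\log n)\big)$$
$i'$-crossings with disjoint interiors. Each of them contributes at least $\rho$ to the total variation of $y_{i'}$ truncated to $\mathcal Y$. On a segment $y_{i'}$ is monotone, so a segment contributes at most $|\mathcal Y|$. This proves the lemma. □

It remains to show that a path in $\mathcal N(R)$ has to make such a movement. First we find an almost degenerate coordinate of the solution. Let $\tau(t)$ be the first index with $|y_i^*-k_i|\le t$, and let $\tau(t)=\infty$ if there is none.

**Lemma 3.5.** *If $n^{-p-1}\le t\le1$, then $\mathbb P\big(\tau(t)\le\eta n/8\big)\ge1-\exp(-cnt)$.*

*Proof.* Condition on the data with indices below $i$. This fixes $y_i^*$. The variable $u_{i+1}=T_i(y_i^*)$ is the maximum of two independent uniform variables, on intervals of lengths $L_1=\lambda m(b-a)$ and $L_2=\lambda m(b'-a')$. Let $I\subset\mathcal Y$ be the interval of length $\frac12\min\{L_1,L_2\}$ that ends at the larger of their right endpoints. On $I$ the density of $u_{i+1}$ is at least $1/(2\max\{L_1,L_2\})$.

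Choose a constant $\ell_0$ such that
$$|I|\,C_0^{-1}\exp(h_{i+1}+\dots+h_{i+\ell_0})>|\mathcal Y|$$
with probability at least $1/2$. Fix data with indices $i+1,\dots,i+\ell_0$ that satisfy this inequality. These data are independent of $u_{i+1}$.

For some $j\in\{i+1,\dots,i+\ell_0\}$, the interval $T_{j-1}\circ\dots\circ T_{i+1}(I)$ contains $k_j$. Indeed, otherwise all the maps would act affinely, and by Lemma 3.3 the last image would be longer than $\mathcal Y$.

The maps are $\Lambda$-Lipschitz. Hence the exact orbit of $u_{i+1}$ satisfies $|u_j-k_j|\le t/2$ whenever $u_{i+1}$ lies in a certain subinterval of $I$ of length at least $\min\{|I|,\,t\Lambda^{-\ell_0}/2\}$. Moreover, $|u_j-y_j^*|\le\ell_0\Lambda^{\ell_0}\varepsilon\le t/2$ by (3.2).

So, with conditional probability at least $ct$, some index $j\in\{i,\dots,i+\ell_0\}$ satisfies $|y_j^*-k_j|\le t$. Applying this to $\lfloor\eta n/(8(\ell_0+1))\rfloor$ consecutive disjoint groups of indices gives the result. □

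At an almost degenerate coordinate the orbit of the solution nearly attains the minimum of $T_i$. A centered point cannot do so. The next lemma shows that the later coordinates cannot repair the difference.

**Lemma 3.6.** *There is a constant $c_*\in(0,1]$ with the following property. Let $\sqrt n\le Q\le n^p$ and $\tau=\tau\big(c_*/(\Lambda Q)\big)$. Conditionally on $\tau\le\eta n/8$, with probability at least $1-\eta/4$, every point of $\mathcal N(Q)$ with $\max_ix_is_i=c_*^2/Q$ satisfies $|y_i-y_i^*|>2\rho$ for some $i\le\eta n/4$.*

*Proof.* Let $J=\lceil\log^2n\rceil$ and $\Pi_j=\prod_{l=1}^j\sigma_{\tau+l}(y^*_{\tau+l})$. Since $\tau$ is a stopping time, the data after $\tau$ are independent of the earlier data and have their original distribution. Thus $|y^*_{\tau+j}-k_{\tau+j}|<\beta/j^2$ has conditional probability at most $2\beta/((b-a)j^2)$.

We sum this bound over $j$, and we apply Lemma 3.3 and the strong law of large numbers to $\Pi_j$. This yields a constant $\beta>0$, independent of $c_*$, such that with conditional probability at least $1-\eta/4$,
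$$|y^*_{\tau+j}-k_{\tau+j}|\ge\frac{\beta}{j^2}\quad\text{and}\quad|\Pi_j|\ge\beta\exp(hj/2)\qquad(1\le j\le J). \tag{3.7}$$
Put
$$C_1=2\lambda m\beta^{-2}\sum_{j\ge1}j^2\exp(-hj/2),\qquad c_*=\min\{1,\,1/(2C_1)\}.$$

Assume (3.7), take a point as in the statement, and let $d_i=y_i-y_i^*$. All its products are at least $c_*^2/Q^2$. Since $m\ge2$, we have
$$\lambda\big(s_\tau+(m-1)x_\tau\big)\ge2\sqrt{x_\tau s_\tau}\ge\frac{2c_*}{Q}.$$
For the solution, the same expression is at most $\Lambda(x_\tau^*+s_\tau^*)\le c_*/Q+\Lambda\varepsilon$. Therefore (3.3) gives
$$d_{\tau+1}\ge\frac{c_*}{Q}-C\varepsilon . \tag{3.8}$$

Suppose that $|d_{\tau+j}|\le2\rho$ for all $1\le j\le J+1$. For large $n$ we have $2\rho+\varepsilon\le\beta/(2J^2)$. So, for $j\le J$, the numbers $y_{\tau+j}$ and $y^*_{\tau+j}$ lie on the same side of the kink. Also, (3.1) gives $\max\{x_{\tau+j},s_{\tau+j}\}\ge\beta/(2j^2)$, whence
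$$r_{\tau+j}\le\frac{2j^2c_*^2}{\beta Q}.$$
By (3.2),
$$d_{\tau+j+1}=\sigma_{\tau+j}(y^*_{\tau+j})\,d_{\tau+j}+\lambda mr_{\tau+j}+\xi_{\tau+j}-\xi^*_{\tau+j}.$$
We divide by $\Pi_j$ and sum over $j$. Using (3.7), (3.8) and $\varepsilon=o(1/Q)$, we get
$$\frac{d_{\tau+J+1}}{\Pi_J}\ge\frac{c_*}{Q}-\frac{C_1c_*^2}{Q}-C\varepsilon\ge\frac{c_*}{4Q}.$$
But $|\Pi_J|$ grows faster than any power of $n$, so $|d_{\tau+J+1}|>2\rho$, a contradiction. As $\tau+J+1\le\eta n/4$, the lemma is proved. □

We can now prove the main result.

**Theorem 3.1.** *Assume (A) or (B), and fix $p\ge1$ and $\eta\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $1\le R\le n^p$ and all lower triangular $E$ with $\|E\|_\infty\le n^{-p-2}$,*
$$\mathbb P\Big(N(R)\ge\exp\big((1-\eta)hn\big)\Big)\ge(1-\eta)\big(1-\exp(-cn/R)\big).$$

*Proof.* Let $Q=\max\{R,\sqrt n\}$. By Lemmas 3.4–3.6, the conclusions of Lemmas 3.4 and 3.6 hold together with probability at least
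$$(1-\eta/4)\big(1-\exp(-cn/Q)\big)-n^{-p}\ \ge\ (1-\eta/2)\big(1-\exp(-cn/Q)\big).$$
Here we used $Q\le n^p$. If $Q=R$, this is at least the asserted probability. If $Q=\sqrt n$, it is at least $1-\eta$.

Assume both conclusions and take a path as in Definition 2.3. At its start, $\max_ix_is_i\ge n^{-1/2}\ge c_*^2/Q$. At its end, $\max_ix_is_i\le C/(nR)<c_*^2/Q$, because the solution is bounded. Keep only the part of the path that begins at the last point with $\max_ix_is_i=c_*^2/Q$. On this part $\|r\|_\infty\le Q^{-1/2}\le n^{-1/4}$.

By Lemma 3.6, its first point has $|y_i-y_i^*|>2\rho$ for some $i\le\eta n/4$. By (3.1), its last point has $|y_i-y_i^*|\le2/n+2\varepsilon\le\rho$. Thus $y_i$ covers $[y_i^*+\rho,\,y_i^*+2\rho]$ or $[y_i^*-2\rho,\,y_i^*-\rho]$. Both intervals lie in $\mathcal Y$ by Lemma 3.2, and Lemma 3.4 completes the proof. □

Since $\eta$ is arbitrary, we obtain the following.

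**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the bound $N(R)\ge\exp((1-\eta)hn)$ holds with probability tending to one if $R=o(n)$. It holds with probability bounded away from zero if $R=O(n)$. For all $R\le n^p$,*
$$\mathbb E\,N(R)\ge\exp\big((h-o(1))n\big).$$

**Remark 3.1.** The bounds are uniform in $E$. So $E$ may also be random and independent of $(\bar x,\bar s)$, as in a smoothed analysis. If segments are replaced by polynomial arcs of degree $d$, as in higher-order methods, the bounds are only divided by $d$. Indeed, each $y_i$ has at most $d$ monotone pieces on such an arc.

### 3.1. Sharpness of the lower bound

The following upper bounds assert the existence of short paths. They are not an analysis of a particular Newton-type algorithm.

**Theorem 3.2.** *Let $E=0$ and $a,a'>0$, and fix $p\ge1$. Let $R_0=55\,bb'/(aa')$ and $R_0\le R\le n^p$. For large $n$ the following hold.*

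1. *For any fixed $m$ and $\lambda$, every instance has $N(R)\le Cn^{3/2}\sqrt{1+\hat\kappa(M)}$.*
2. *If $\lambda=1$ and $m\le2$, then every instance has $N(R)\le Cn$.*
3. *Under (A) or (B), $\mathbb P(N(R)>1)\le Cn/R$.*

*Proof.* Let $\omega=\bar x\bar s$ and consider the weighted central path $xs=\mu\omega$, $0<\mu\le1$. Forward substitution shows that it is well defined and smooth. It starts at $(\bar x,\bar s)$, whose duality gap exceeds $\sqrt n$. By (3.4), we may stop at a value $\mu_1$ with $\log(1/\mu_1)=O(n)$. If $\lambda=1$ and $0\le m\le2$, then $\Lambda=1$ and $\log(1/\mu_1)=O(\log n)$ suffices.

Let a dot denote differentiation with respect to $\log\mu$, so that $\dot x/x+\dot s/s=e$. Put
$$\mathcal L=\int_{\log\mu_1}^{0}\big(1+\|\dot x/x\|_\infty\big)\,d\log\mu .$$
We can cut the path into $\lceil\mathcal L\rceil$ arcs on each of which every $\log x_i$ and $\log s_i$ varies by at most $1$. Since $\exp(4)<55$, their chords lie in $\mathcal N(R_0)$. Hence $N(R)\le\lceil\mathcal L\rceil$.

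The vectors $d_x=\sqrt\omega\,\dot x/x$ and $d_s=\sqrt\omega\,\dot s/s$ have sum $\sqrt\omega$, and $d_xd_s=\dot x(M\dot x)/\mu\le\omega/4$. Definition 2.1 gives $d_x^Td_s\ge-\hat\kappa\, e^T\omega$. As in [16], we obtain $\|d_x\|^2\le(1+2\hat\kappa)e^T\omega$. Thus
$$\mathcal L\le C\sqrt{n(1+\hat\kappa)}\,\log(1/\mu_1).$$
This proves part 1. By Proposition 2.1 it also proves part 2 for $0\le m\le2$.

Now let $\lambda=1$ and $m<0$. Differentiating (3.1) and using induction on $i$, we get
$$\frac{\dot x_i}{x_i}=\frac{s_i+|m|\sum_{j<i}\dot x_j}{x_i+s_i}>0 .$$
Consequently $x\le\bar x$, all $y_i\ge0$, and $\int e^T\dot x\,d\log\mu\le bn$. Whenever $x_i+s_i\ge c$, we have $\dot x_i/x_i\le1+Ce^T\dot x$. For $\mu\ge1/2$ this applies to all $i$.

For $\mu\le1/2$ put $u_j=\bar x_j-x_j$. Since $s_j\ge\bar s_j-u_j$, we have
$$\omega_j/2\ge x_js_j\ge\omega_j-u_j(\bar x_j+\bar s_j),$$
so $u_j\ge c$. Then $y_i\ge c(i-1)$, and $x_i+s_i\ge y_i-k_i\ge1$ for all $i$ beyond a constant $i_0$. For each $i\le i_0$ we have $s_i\le C$, so $\int(\dot x_i/x_i)\,d\log\mu\le C+\log(1/\mu_1)$. Altogether $\mathcal L=O(n+\log(1/\mu_1))$, which proves part 2.

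For part 3 consider the points $t(\bar x,\bar s)+(1-t)(x^*,s^*)$ with $0<t\le1$. Their products are
$$t\big(t\omega_i+(1-t)(\bar x_is_i^*+\bar s_ix_i^*)\big).$$
The solution is bounded. So these points lie in $\mathcal N(R)$ if every $x_i^*+s_i^*=|y_i^*-k_i|$ is at least $C/R$, with $C$ large enough. The kink $k_i$ is independent of $y_i^*$ and has bounded density. Hence this condition fails with probability $O(n/R)$. □

Part 2 shows that the condition $m>2$ in (A) cannot be weakened. Part 3 shows that the probability in Theorem 3.1 has the right order. We can also determine the dependence on the handicap.

**Corollary 3.2.** *Assume (B), $a'>0$, $E=0$ and $R_0\le R=o(n)$. Then*
$$\frac{\log N(R)}{\log\hat\kappa(M)}\longrightarrow\frac12\qquad\text{in probability.}$$

*Proof.* Fix $\eta\in(0,1)$. Corollary 3.1, Theorem 3.2 and Proposition 2.1 give, with probability tending to one,
$$\lambda^{(1-\eta)n}\le N(R)\le Cn^{3/2}\sqrt{1+\hat\kappa(M)}\le Cn^{3/2}\lambda^n .$$
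Taking logarithms and letting $\eta\to0$ gives the claim. □

## 4. Comparison with the numerical results

The experiments of [14] use the update parameter $\theta=0.999$, far outside the short-step theory. We now give a bound for such steps which needs no neighbourhood and is not asymptotic. For $\nu=0$ the intervals are those of [14, Table 9]. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 4.1.** *Let $\nu\ge0$ be an integer, $n\ge\nu+20$ and $M=M(3,1)$. Let $[a,b]=[9900,11000]$ and $[a',b']=[0,\,100\cdot2^{-\nu}]$. With probability at least $0.99$ the following holds. Every polygonal path of feasible pairs which starts at $(\bar x,\bar s)$, satisfies $\max_ix_is_i\le1.1\cdot10^6$ throughout, and ends with $x^Ts\le100\cdot2^{-\nu}$ has at least $F_{\lfloor(n-\nu)/2\rfloor-9}$ segments.*

*Proof.* Divide all variables by $10^4$. Then $\bar x_i\in[0.99,1.1]$, $\bar s_i\in[0,0.01]$ and $k_i\in[0.98,1.1]$, and $x_is_i\le0.011$ along the path. By Lemma 3.1,
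$$y_{i+1}=\max\{y_i-3\bar x_i,\ -2y_i-3\bar s_i\}+3r_i,\qquad r_i\ge0,\qquad r_i|y_i-k_i|\le x_is_i . \tag{4.1}$$
Thus always $y_{i+1}\ge-2y_i-0.03$. If $y_i\le0.4$, then also $y_{i+1}\le-2y_i+0.06$. We need four consequences.

- If $y_i=0.2$, then $y_{i+1}\in[-0.43,-0.34]$. So $y_{i+2}\le0.92$.
- If $y_i=3.3$, then $y_{i+1}\in[0,0.345]$. So $y_{i+2}\le0.06$.
- Let $y_i=1$ and put $u=x_i-\bar x_i$. Then $x_i\ge u+0.99$ and $s_i\ge u+y_i$, which forces $u\le-0.89$. So $y_{i+1}=y_i+3u\le-1.67$ and $y_{i+2}\ge3.31$.
- If $0.9\le y_i\le1$, the same argument gives $u\le-0.79$ and $y_{i+2}\ge2.71$.

Next we show that, with probability at least $0.99$, every admissible endpoint has $y_i\ge1$ for some $i\le\nu+18$. Put $l=\nu+14$. By the fourth consequence, it suffices to exclude that $y_j<0.9$ for all $j\le l+2$.

In that case (4.1) gives $y_{j+1}=-2y_j-3(\bar s_j-r_j)$ for $j\le l+1$. It also gives $\sum_{j\le l}r_j\le10^{-6}2^{-\nu}/0.08$ and $|y_{l+1}|<0.9$. Solving the recursion from $y_1=0$, we obtain
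$$\Big|\sum_{j=1}^l(-2)^{1-j}\bar s_j\Big|\le0.3\cdot2^{1-l}+1.25\cdot10^{-5}\,2^{-\nu}<5\cdot10^{-5}\,2^{-\nu}.$$
This event depends only on the data. Since $\bar s_1$ is uniform on an interval of length $0.01\cdot2^{-\nu}$, its probability is at most $0.01$.

Call a time interval *low* for the index $i$ if the values of $y_i$ at its ends are $0.2$ and $1$, in either order. Call it *high* if they are $1$ and $3.3$. By the first three consequences and continuity, a low interval for $i$ contains a high interval for $i+2$. Likewise, a high interval for $i$ contains a low and a high interval for $i+2$ with disjoint interiors.

At the start all $y_i$ vanish, so there is a low interval for some $i\le\nu+18$. Let $t=\lfloor(n-\nu)/2\rfloor-9$. By induction there are $F_t$ high intervals with disjoint interiors for the index $i+2t\le n$. Each contributes at least $2.3$ to the total variation of $y_{i+2t}$ truncated to $[1,3.3]$. A segment contributes at most $2.3$, which proves the theorem. □

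**Corollary 4.1.** *In the setting of Theorem 4.1, its bound applies to the following algorithms, started at $(\bar x,\bar s)$.*

1. *Algorithms that use the directions (2.1) with $\mu=(1-\theta)x^Ts/n$ and $(1-\theta)(1+c_1)^2\le1$, provided that (2.2) holds at the iterates. The step lengths may be any numbers in $(0,1]$ that preserve strict feasibility.*
2. *If $2^\nu\ge n$, all algorithms that move along feasible segments on which the duality gap never exceeds its initial value.*

*Proof.* Initially all products are at most $1.1\cdot10^6\,2^{-\nu}$. In the first case, the largest product never increases, by Lemma 2.1. In the second case, the whole duality gap stays at most $1.1\cdot10^6$. □

The first case includes $\theta=0.999$ with $\varphi(t)=\sqrt t$ or $\varphi(t)=t^2-t+\sqrt t$. Table 1 compares our bound with the averages reported in [14, Table 9]. Its last row is proved, not measured.

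| Matrix | $\varphi(t)=\sqrt t$ | $\varphi(t)=t^2-t+\sqrt t$ |
|---|---|---|
| $M(-1,1)$, observed in [14] | 577.6 | 600.9 |
| $M(3,1)$, with probability at least 0.99 | at least 165,580,141 | at least 165,580,141 |

Table 1. Iteration numbers for $n=100$, $\bar x\in[9900,11000]^n$ and $\bar s\in[0,100]^n$.

## 5. Conclusions

We proved that path-following IPAs for $P_*(\kappa)$-LCPs are not polynomial on average, in any neighbourhood $\mathcal N(R)$ of polynomial width and with any search direction. For the matrices $M(m,1)$ and intervals bounded away from zero, the expected least number of steps changes from $O(n)$ to $\exp(\Omega(n))$ at $m=2$. By Remark 2.1, the handicap does not separate the easy case $m=-1$ from the hard case $m=3$. In both cases the maps $T_i$ stretch by a factor of two on one side of the kink, but only for $m=3$ do they also fold. Hence good results on Csizmadia's matrix do not show that an IPA is insensitive to the handicap, and $M(3,1)$ is a natural companion test problem.

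Several questions remain open. We did not determine the exact exponential rate under (A). For $R$ much larger than $n$, short paths usually exist in the setting of Theorem 3.2, but we do not know whether Newton-type directions can find them. It would also be interesting to treat perturbations of constant size, and algorithms that first embed the problem in a larger one.

## References

[1] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM*, 32, (1985), 871–895.

[2] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16, (2005), 400–417.

[3] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2, (2018), 140–178.

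[4] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810, (2022).

[5] K.M. Anstreicher, J. Ji, F.A. Potra, and Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.*, 24, (1999), 176–192.

[6] R.W. Cottle, J.S. Pang, and R.E. Stone. *The Linear Complementarity Problem.* Academic Press, Boston, (1992).

[7] M. Colombo and J. Gondzio. Further development of multiple centrality correctors for interior point methods. *Comput. Optim. Appl.*, 41, (2008), 277–305.

[8] E.M. Coven, I. Kan, and J.A. Yorke. Pseudo-orbit shadowing in the family of tent maps. *Trans. Amer. Math. Soc.*, 308, (1988), 227–241.

[9] Zs. Darvay. New interior point algorithms in linear programming. *Adv. Model. Optim.*, 5, (2003), 51–92.

[10] Zs. Darvay, T. Illés, J. Povh, and P.R. Rigó. Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction. *SIAM J. Optim.*, 30, (2020), 2628–2658.

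[11] J.-P. Dedieu, G. Malajovich, and M. Shub. On the curvature of the central path of linear programming theory. *Found. Comput. Math.*, 5, (2005), 145–171.

[12] J. Dunagan, D.A. Spielman, and S.-H. Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, (2003).

[13] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, (2026).

[14] T. Illés, P.R. Rigó, and R. Török. Unified approach of primal-dual interior-point algorithms for a new class of AET functions. *Corvinus Economics Working Papers*, 02/2022, (2022).

[15] E. de Klerk and M. E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. *Math. Program.*, 129, (2011), 383–402.

[16] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, Berlin, (1991).

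[17] A. Lasota and J.A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186, (1973), 481–488.

[18] T.-Y. Li and J.A. Yorke. Period three implies chaos. *Amer. Math. Monthly*, 82, (1975), 985–992.

[19] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, (2026).

[20] K.G. Murty. Computational complexity of complementary pivot methods. *Math. Program. Study*, 7, (1978), 61–73.

[21] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, (2016), 1517–1539.

[22] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62, (1996), 233–252.
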